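# A Short Proof of Budget Additivity Under Informative Prices and Acute Angles

Claude

*Autonomous unpublished manuscript*

A prediction market is budget additive if two agents with a common belief and budgets $B$ and $B'$, trading in turn, reach the same prices as one agent with budget $B+B'$. Devanur, Dudík, Huang and Pennock established this for bounded-loss cost function markets with informative prices and acute angles, started at a realizable price. Their proof builds the path of optimal prices out of Bregman perpendiculars to a decreasing sequence of faces.

We prove their theorem without building the path. Additivity follows once the agent's final wealth in each outcome is nondecreasing in the budget. Acute angles give this for two budgets with the same tight constraints, and continuity and the pigeonhole principle give it for all budgets. The proof is self-contained. It also removes their assumption that the belief lies in the relative interior of the realizable set.

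## 1. INTRODUCTION

In a prediction market, agents buy and sell securities whose payoffs depend on a future event, and the prices are read as a forecast. A risk-neutral agent facing an automated market maker would like to move the prices all the way to her belief. She may have to stop earlier if her loss in every outcome must stay within a budget. This is the *natural budget constraint* of [Fortnow and Sami 2012].

It then matters whether several small traders who agree can do the work of one large trader. This property is called *budget additivity*. The main result of [Devanur et al. n.d., Theorem 4.2] derives it from four assumptions: informative prices, realizable initialization, a non-degenerate belief, and acute angles.

Their proof charts the optimal prices as the budget grows. It finds the smallest face of the outcome polytope whose convex hull with the belief contains the current price. It follows a Bregman perpendicular to that face until the curve reaches the boundary of the hull, passes to a smaller face, and repeats. One has to show that the smallest face exists, that perpendiculars are continuous and reach the boundary, and that the process ends. One then certifies the points of the resulting chain by the KKT conditions and checks that the chain accounts for every budget.

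In this paper we compare optimal trades directly. Define an agent's *wealth* in an outcome as her budget plus the profit of her optimal trade. Under informative prices, realizable initialization and acute angles, we argue as follows.

— If two positive budgets have the same tight constraints, the larger one gives at least as much wealth in every outcome. This is a single application of acute angles.

— Wealth is continuous in the budget. If it ever fell, it would be strictly decreasing along an infinite set of budgets, and two of these would have the same tight constraints. So it never falls.

— Hence the second agent can afford the state that the pooled agent would choose. She cannot afford a better one, so she chooses it too.

Smallest faces, the existence and continuity of perpendicular curves, the induction on dimension and the sufficiency of the KKT conditions all drop out. We need only two elementary facts about the agent's problem, continuity of the solution and a first-order necessary condition, and we prove both. The non-degenerate belief assumption is never used.

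### Other related work

The only other proof we know is in the published version [Devanur et al. 2015, Theorem 5.2]. It also follows a chain of perpendiculars through smaller and smaller faces, with the existence of smallest faces and the continuity of perpendiculars established in appendices. Its hypotheses differ from the manuscript's. It replaces informative prices by a condition on the domain of the conjugate cost, and for costs such as the logarithmic market scoring rule (LMSR) of [Hanson 2007] it excludes boundary beliefs. We prove the manuscript's theorem and make no claim about costs without informative prices. Example 3.6 of the published version shows that additivity can fail without acute angles.

Several of our ingredients are borrowed. Lemma 4.1 is the necessity of one condition in the KKT lemma of Devanur et al., and we give the standard separation proof. Reading acute angles as a comparison of payoffs is the idea of their Segment Lemma. The continuity argument in Lemma 3.1 is the usual one for the maximum theorem [Berge 1963]. The device of checking an estimate only between parameters with the same binding constraints, and extending it by continuity, was used for Lipschitz bounds by [Hager 1979]. The version for monotone functions is elementary real analysis. Our contribution is to reduce budget additivity to monotonicity of wealth, where this device applies.

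## 2. PRELIMINARIES

We use the model of [Devanur et al. n.d.]. Outcomes are identified with their payoff vectors and form a finite set $\Omega\subseteq\mathbb R^n$. Beliefs are points of the *realizable set* $\mathcal M=\operatorname{conv}\Omega$. The market maker has a differentiable convex cost function $C:\mathbb R^n\to\mathbb R$ and quotes the price $p(q)=\nabla C(q)$ in state $q$. Moving the state from $q$ to $q'$ has utility

$$U(q',z;q)=(q'-q)\cdot z-C(q')+C(q).$$

This is the realized profit when $z$ is an outcome and the expected profit when $z$ is a belief. It is affine in $z$, concave in $q'$, and *path independent*:

$$U(q',z;q_0)=U(q',z;q)+U(q,z;q_0). \tag{1}$$

Let $C^*(z)=\sup_q\,[q\cdot z-C(q)]$, and let $\operatorname{dom}C^*$ be the set where $C^*$ is finite. This set contains all prices. As part of the model the market maker has *bounded loss*, meaning that it also contains $\mathcal M$.

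The *Bregman divergence* $D(q,z)=C(q)+C^*(z)-q\cdot z$ is nonnegative, and it is zero exactly when $z=p(q)$. By the definitions,

$$D(q,z)=D(q',z)+U(q',z;q). \tag{2}$$

Taking $z=p(q)$ and $z=p(q')$ gives

$$U(q',p(q);q)\;\le\;0\;\le\;U(q',p(q');q),\qquad\text{both strict if }p(q)\neq p(q'). \tag{3}$$

## 3. BUDGET CONSTRAINTS

Fix a belief $\mu\in\mathcal M$. An agent at state $q$ with budget $b\ge0$ may move to any state in the closed convex *budget set*

$$\mathcal B(q,b)=\{q':U(q',\omega;q)\ge-b\ \text{ for all }\omega\in\Omega\}.$$

Let $\hat Q(b;q)$ be the set of maximizers of $U(\cdot,\mu;q)$ over $\mathcal B(q,b)$. For a set of states $Q$, let $\hat Q(b;Q)=\bigcup_{q\in Q}\hat Q(b;q)$.

We also fix an initial state $q_0$ and write $\nu_0=p(q_0)$. The following two assumptions hold for the rest of the paper.

**ASSUMPTION 1 (INFORMATIVE PRICES).** *If $p(q)=p(q')$, then $D(q,\cdot)=D(q',\cdot)$.*

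**ASSUMPTION 2 (REALIZABLE INITIALIZATION).** *$\nu_0\in\mathcal M$.*

By Assumption 1 and Eq. (2), a trade between two states with the same price has zero utility on $\operatorname{dom}C^*$, and so in every outcome. By Eq. (1), such states are interchangeable, both as starting points and as destinations.

**LEMMA 3.1.** *There is a continuous map $\hat q:[0,\infty)\to\mathbb R^n$ such that $\hat Q(b;q_0)$ is the set of states with the same price as $\hat q(b)$.*

PROOF. We first choose one state for each price. Let $N$ be the linear space of vectors $u$ such that $u\cdot z$ is constant over $z\in\operatorname{dom}C^*$. By the remark above, states with the same price differ by an element of $N$. Conversely, let $u\in N$. Then $C(q+u)-C(q)=\int_0^1u\cdot p(q+su)\,ds$ does not depend on $q$, so $p(q+u)=p(q)$. Thus $S=q_0+N^\perp$ contains exactly one state of each price, and it suffices to optimize over $S$.

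By the left inequality in (3), $C$ is strictly convex on $S$, and the convex function $g=-U(\cdot,\nu_0;q_0)$ is positive on $S$ except for its zero at $q_0$. Choose $m>0$ with $g\ge m$ on the unit sphere of $S$ around $q_0$. By convexity, $g(q)\ge m\|q-q_0\|$ for $q\in S$ outside this sphere. Since $\nu_0$ is a convex combination of outcomes, $g\le b$ on $\mathcal B(q_0,b)$. Hence $\mathcal B(q_0,b)\cap S$ is compact. It is also convex and contains $q_0$, so the strictly concave objective has a unique maximizer $\hat q(b)$ on it.

For continuity, let $b_k\to b$. The states $\hat q(b_k)$ are bounded, and any limit point $\bar q$ lies in $\mathcal B(q_0,b)\cap S$. Fix $\theta\in(0,1)$. By concavity, moving from $q_0$ to $q_0+\theta(\hat q(b)-q_0)$ loses at most $\theta b$ and has expected utility at least $\theta\,U(\hat q(b),\mu;q_0)$. For large $k$ we have $\theta b\le b_k$, so this move is affordable with budget $b_k$. Therefore $U(\bar q,\mu;q_0)\ge\theta\,U(\hat q(b),\mu;q_0)$. Letting $\theta\to1$ and using uniqueness gives $\bar q=\hat q(b)$. $\square$

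The optimal price $p(\hat q(b))$ depends on $q_0$ only through $\nu_0$. We denote it by $\hat\nu(b;\nu_0)$.

## 4. BUDGET ADDITIVITY

### 4.1. Optimality conditions

Define the *wealth* in outcome $\omega$ and the *tight set* at budget $b$ by

$$W_\omega(b)=b+U(\hat q(b),\omega;q_0),\qquad X_b=\{\omega\in\Omega:W_\omega(b)=0\}.$$

Each $W_\omega$ is nonnegative and continuous. Its value does not change if $\hat q(b)$ is replaced by another element of $\hat Q(b;q_0)$.

**LEMMA 4.1.** *For every $b\ge0$, we have $p(\hat q(b))\in\operatorname{conv}(X_b\cup\{\mu\})\subseteq\mathcal M$.*

PROOF. Write $q=\hat q(b)$. If $p(q)$ is outside the hull, separation gives a vector $u$ with $u\cdot(z-p(q))>0$ for all $z\in X_b\cup\{\mu\}$. This quantity is the derivative of $U(q+\varepsilon u,z;q_0)$ at $\varepsilon=0$. So a small step along $u$ raises both the objective and the profit in each tight outcome, while the other constraints stay slack. This contradicts optimality. $\square$

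### 4.2. Perpendiculars

We recall the definitions needed to state the last assumption. A nonempty $X\subseteq\Omega$ is a *face* if some supporting hyperplane of $\mathcal M$ meets $\mathcal M$ exactly in $\operatorname{conv}X$.

Let $A$ be an affine space, and let $A^\perp$ consist of the vectors orthogonal to all differences of points of $A$. Given a state $q$ with $p(q)\notin A$, put $A_\lambda=A+\lambda(p(q)-a)$, where the choice of $a\in A$ is immaterial. A *perpendicular* to $A$ through $q$ consists of pairs $(\nu_\lambda,q_\lambda)$ satisfying

$$\nu_\lambda=\operatorname*{argmin}_{z\in A_\lambda}D(q,z),\qquad p(q_\lambda)=\nu_\lambda,\qquad q_\lambda-q\in A^\perp. \tag{4}$$

It has one pair for each $\lambda$ at which such a pair exists, and its pair at $\lambda=1$ is $(p(q),q)$.

**ASSUMPTION 3 (ACUTE ANGLES).** *Let $X$ be a face, and take a perpendicular to $\operatorname{aff}X$ through a state with price in $\mathcal M$. If $(\nu_\lambda,q_\lambda)$ and $(\nu_{\lambda'},q_{\lambda'})$ lie on it, with $\lambda<\lambda'$ and $\nu_\lambda,\nu_{\lambda'}\in\mathcal M$, then*

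$$(q_{\lambda'}-q_\lambda)\cdot(\omega-x)\ge0\qquad\text{for all }\omega\in\Omega,\ x\in X.$$

The choice of the states in (4) does not affect this inequality, because states with the same price differ by an element of $N$.

### 4.3. Main result

**THEOREM 4.2 (BUDGET ADDITIVITY).** *Assume informative prices, realizable initialization and acute angles. For every belief $\mu\in\mathcal M$ and all $B,B'\ge0$,*

$$\hat Q(B+B';q_0)=\hat Q\big(B';\hat Q(B;q_0)\big)\qquad\text{and}\qquad\hat\nu(B+B';\nu_0)=\hat\nu\big(B';\hat\nu(B;\nu_0)\big).$$

PROOF. We use the Wealth Lemma, proved in the next subsection, which says that each $W_\omega$ is nondecreasing.

The sets $\hat Q(B;q_0)$ and $\hat Q(B+B';q_0)$ are nonempty by Lemma 3.1. Take any $q$ in the first and any $q'$ in the second. By Eq. (1), for every outcome $\omega$,

$$B'+U(q',\omega;q)=W_\omega(B+B')-W_\omega(B)\ge0.$$

This gives the first inclusion in

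$$\hat Q(B+B';q_0)\;\subseteq\;\mathcal B(q,B')\;\subseteq\;\mathcal B(q_0,B+B').$$

The second inclusion holds because the losses of successive trades add, again by Eq. (1).

The middle set lies inside the right-hand set and contains all the maximizers of $U(\cdot,\mu;q_0)$ over it. So the two sets have the same maximizers. Since $U(\cdot,\mu;q)$ differs from $U(\cdot,\mu;q_0)$ by a constant, $\hat Q(B';q)=\hat Q(B+B';q_0)$. Taking the union over $q$ gives the first identity, and taking prices gives the second. $\square$

### 4.4. Wealth Lemma

**LEMMA 4.3 (WEALTH LEMMA).** *Under the assumptions of Theorem 4.2, $W_\omega$ is nondecreasing on $[0,\infty)$ for every $\omega\in\Omega$.*

PROOF. *Step 1: equal tight sets.* Let $0<b<b'$ and suppose that $X_b=X_{b'}=X$. Write $q=\hat q(b)$ and $q'=\hat q(b')$, with prices $\nu$ and $\nu'$. Put $\delta=b'-b$ and consider the affine function

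$$h(z)=\delta+U(q',z;q).$$

By Eq. (1), $h(\omega)=W_\omega(b')-W_\omega(b)$. We show that $h\ge0$ on $\Omega$.

If $\nu=\nu'$, then $h=\delta$ on $\Omega$ and we are done. Otherwise $X\ne\emptyset$ by Lemma 4.1. Let $A=\operatorname{aff}X$. The function $h$ vanishes on $X$, hence on $A$, and so $q'-q\in A^\perp$.

The affine function $b+U(q,\cdot\,;q_0)$ is zero on $X$ and positive on $\Omega\setminus X$. By (3), its value at $\nu$ is at least $b>0$. Therefore $X$ is a face and $\nu\notin A$.

By Lemma 4.1, the prices $\nu$ and $\nu'$ lie in $\mathcal M$ and can be written as

$$\nu=(1-t)a+t\mu,\qquad\nu'=(1-t')a'+t'\mu,\qquad a,a'\in A,\quad t,t'\in[0,1].$$

Here $t>0$ because $\nu\notin A$. Applying (3) to the trade from $q$ to $q'$ gives

$$t\,h(\mu)=h(\nu)<\delta<h(\nu')=t'\,h(\mu).$$

It follows that $h(\mu)>0$ and $\lambda:=t'/t>1$.

We check that $(\nu',q')$ satisfies (4) for this $\lambda$. First, $\nu'-\lambda(\nu-a)=(1-t')a'+t'a\in A$, so $\nu'\in A_\lambda$. Next, $h$ is constant on the translate $A_\lambda$ of $A$. By Eq. (2), $D(q,\cdot)$ and $D(q',\cdot)$ therefore differ by a constant on $A_\lambda$, so both have the unique minimizer $\nu'=p(q')$ there. We have already seen that $q'-q\in A^\perp$.

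Thus $(\nu,q)$ and $(\nu',q')$ lie on a perpendicular to $A$ through $q$, at parameters $1<\lambda$. For any $\omega\in\Omega$ and $x\in X$, acute angles give

$$h(\omega)=h(\omega)-h(x)=(q'-q)\cdot(\omega-x)\ge0.$$

*Step 2: arbitrary budgets.* Suppose that $W_\omega(b_0)>W_\omega(b_1)$ for some $0\le b_0<b_1$. For each level $y$ strictly between these two values, let $\beta(y)$ be the first budget in $[b_0,b_1]$ at which $W_\omega$ equals $y$. It exists by continuity, and $\beta(y)>b_0\ge0$. By the intermediate value theorem, lower levels are reached later: $y>y'$ implies $\beta(y)<\beta(y')$.

There are infinitely many levels and only finitely many subsets of $\Omega$. So $X_{\beta(y)}=X_{\beta(y')}$ for some $y>y'$. Step 1 then gives

$$y=W_\omega(\beta(y))\le W_\omega(\beta(y'))=y',$$

a contradiction. $\square$

## 5. CONCLUSIONS

Under informative prices, realizable initialization and acute angles, a larger budget never leaves an optimal trader poorer in any outcome, and budget additivity follows from this by two inclusions of sets. The geometric assumption is used once, to compare two optimal trades with the same tight set. We never need to know which tight sets occur or in what order. The earlier construction remains useful when one wants the price path itself, but additivity does not depend on it.

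## REFERENCES

BERGE, C. 1963. *Topological Spaces*. Oliver and Boyd, Edinburgh.

DEVANUR, N. R., DUDÍK, M., HUANG, Z., AND PENNOCK, D. M. n.d. Prediction markets with budget constraints and set theoretic beliefs. Manuscript.

DEVANUR, N. R., DUDÍK, M., HUANG, Z., AND PENNOCK, D. M. 2015. Budget constraints in prediction markets. In *UAI*. Full version: arXiv:1510.02045.

FORTNOW, L. AND SAMI, R. 2012. Multi-outcome and multidimensional market scoring rules. arXiv:1202.1712.

HAGER, W. W. 1979. Lipschitz continuity for constrained processes. *SIAM Journal on Control and Optimization 17*, 3, 321–338.

HANSON, R. 2007. Logarithmic market scoring rules for modular combinatorial information aggregation. *Journal of Prediction Markets 1*, 1, 3–15.
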